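\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bphi}{\bs{\phi}}
\newcommand{\hpsi}{\widehat{\bs{\psi}}}
\newcommand{\tpsi}{\widetilde{\bs{\psi}}}
\newcommand{\bw}{\bs{w}}
\newcommand{\hw}{\widehat{\bs{w}}}
\newcommand{\wbp}{\widehat{\bs{w}}_{\mathrm{bp}}}
\newcommand{\wls}{\widehat{\bs{w}}_{\mathrm{ls}}}
\newcommand{\hG}{\widehat{\bs{G}}}
\newcommand{\hGam}{\widehat{\bs{\Gamma}}}
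\newcommand{\bA}{\bs{A}}
\newcommand{\hA}{\widehat{\bs{A}}}
\newcommand{\bW}{\bs{W}}
\newcommand{\bI}{\bs{I}}
\newcommand{\cls}{\mathfrak{M}(\sigma,\chi,\beta)}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\diag}{diag}

\title{Minimax Estimation of Confounded Linear MDPs with Weak Instruments:\\ A Product Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy evaluation (OPE) in a confounded Markov decision process (MDP) can ignore the confounder and pay a bias $\beta$, or use an instrumental variable and pay a sampling error $\Delta$ that is large for weak or many-valued instruments. One expects the best attainable error to be $\min\{\beta,\Delta\}$. We show that it can be the \emph{product} $\beta\Delta$ in the confounded linear MDP of \citet{lu2022}, where the instrument is independent of the confounder given the state and action. Under coverage and overlap conditions, we determine the minimax rate jointly in the sample size, the horizon, the confounding level, two measures of instrument strength, and the numbers of instrument values and state-action pairs. There are no logarithmic gaps. One estimator attains the rate without knowing the confounding level or the instrument strength, and it comes with a finite-sample confidence interval. In some regimes its error is of order $n^{-1/2}$, while every estimator that sees the state-action pairs only through their features has worst-case error of order at least $n^{-1/4}$.
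\end{abstract}

\section{Introduction}\label{sec:intro}

Off-policy evaluation (OPE) estimates the value of a target policy from data collected by another policy. When the state space is large, a common assumption is that rewards and transitions are linear in a known feature vector. Regression on the features is then nearly minimax optimal, and the number of states plays no role \citep{duan2020}.

Regression is biased when an unrecorded confounder is correlated with the state-action pair. An instrumental variable (IV) removes the bias, but it inflates the variance, severely so when it is weak or takes many values \citep{staiger1997,chao2005}. An analyst who faces mild confounding and holds a weak instrument therefore seems to have two poor estimators and no better option than to choose between them. For the related problem of combining observational and experimental data, \citet{chen2021} prove that the better of the two estimators is indeed rate optimal.

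In this work we revisit this trade-off in the confounded linear MDP of \citet{lu2022}. Their instrument $z$ satisfies two conditions relative to the confounder $\epsilon$:
\[
 z\indep\epsilon\mid(s,a)\qquad\text{and}\qquad \E[\epsilon\mid z]=0 .
\]
The second is the usual moment condition. The first is built into their data-generating process but is absent from the usual IV model, and the analysis of their two-stage estimator never uses it. We ask what it is worth. \textbf{(a)} Does it allow an estimator whose rate is better than those of both regression and the two-stage estimator? \textbf{(b)} What is the optimal rate? \textbf{(c)} Can the gain be obtained, and certified, when the amount of confounding is unknown?

\subsection{Contribution}

Let $n$ be the sample size, $\gamma$ the discount factor, $SA$ the number of state-action pairs and $Z$ the number of instrument values. Let $\beta$ bound the size of $\E[\epsilon\mid s,a]$, let $\sigma$ be the instrument strength, and let $\chi^2$ bound the $\chi^2$-information between $z$ and $(s,a)$. Precise definitions are in Section~\ref{sec:prelim}. Put
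\begin{equation}\label{eq:rates}
 \Delta=\frac{1}{\sqrt{n\sigma}}+\frac{\sqrt Z}{n\sigma},\qquad
 \mu=\sqrt{\min\Big\{\frac{SA}{n},1\Big\}},\qquad
 \Psi=\frac{\chi}{\sqrt{n\sigma}}+(\beta+\mu)\,\Delta .
\end{equation}
Here $\Delta$ is the familiar error of IV estimation with many weak instruments.

\vspace{3mm}\noindent
\textbf{(a) A back-projection estimator.} We average the fitted instrument over the samples that share a state-action pair. This leaves the contribution of the confounding bias unchanged and suppresses that of the reward noise. If $\chi^2\lesssim\sigma$, as for an encouragement with low compliance, and $SA\lesssim 1+n\beta^2$, the reward parameter is estimated with error $n^{-1/2}+\beta\min\{1,\Delta\}$. In contrast, no estimator that sees $(s,a)$ only through its features can improve on $\min\{\beta,\Delta\}$ in the worst case.

\vspace{3mm}\noindent
\textbf{(b) The minimax rate.} We prove that the minimax error of OPE is of order
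\begin{equation}\label{eq:minimax}
 \mathcal R_n=\frac{1}{(1-\gamma)^2\sqrt n}+\frac{\min\{\beta,\Psi\}}{1-\gamma}.
\end{equation}
Although the MDP is linear, this rate depends on $SA$ until $SA$ reaches $n$. It contains the term $\sqrt{SAZ}/(n^{3/2}\sigma)$, in which the two alphabet sizes multiply. We show that this term is necessary by a percolation argument.

\vspace{3mm}\noindent
\textbf{(c) Adaptation and inference.} The estimator uses none of $\beta$, $\sigma$ and $\chi$. Its confidence set is valid for every sample size, confounding level and instrument strength. Once $\Delta$ is below a constant, the radius for the reward parameter is at most of order $n^{-1/2}+\Psi$.

\subsection{Related Work}

\paragraph{Off-policy evaluation with instruments.}
The closest work is \citet{lu2022}, whose model we adopt. They give the bound $\widetilde{\mathcal O}(\sqrt{d/(\sigma^2(1-\gamma)^4n)})$ for a two-stage estimator, up to higher-order terms, and prove asymptotic normality. They give no lower bound. Instruments are used in other models of offline reinforcement learning by \citet{liao2021}, \citet{fu2022} and \citet{xu2023}. The first term of \eqref{eq:minimax} has the form known for unconfounded linear MDPs \citep{duan2020}. Our contribution is the second term.

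\paragraph{Many weak instruments.}
The threshold $n\sigma\asymp\sqrt Z$, at which $\Delta\asymp1$, is known from \citet{chao2005} and \citet{mikusheva2022}. Our first stage is a version of the split-sample construction of \citet{angrist1995}. Recent work on instruments with many categories treats nonparametric structural functions \citep{laan2025} and unpaired samples \citep{schur2026}. These papers do not assume $z\indep\epsilon\mid(s,a)$. Theorem~\ref{thm:feature} shows that no linear IV method applied to the features attains \eqref{eq:minimax} in general.

\paragraph{Combining biased and unbiased estimators.}
\citet{chen2021} show that the minimax error for combining observational and experimental data is governed by the minimum of the bias and the experimental error. They also show that valid confidence intervals generally cannot adapt to a small bias. Both conclusions change in the present model. Our last step, which projects the regression estimator onto a confidence set, follows the idea of their anchored thresholding.

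\paragraph{Surrogates and functionals on large alphabets.}
The condition $z\indep\epsilon\mid(s,a)$ says that $(s,a)$ is a surrogate for the reward in the sense of \citet{prentice1989}. It is known that surrogacy reduces variance, and our averaging step is a discrete version of the surrogate index and surrogate score of \citet{athey2019}. Functionals with high-dimensional nuisance parameters are studied by \citet{robins2008} and, for discrete covariates, by \citet{zeng2024}. Our lower bound uses the information-percolation method of \citet{polyanskiy2020} and \citet{abbe2020}. To our knowledge, the minimax rate under surrogacy and an IV moment condition together has not been determined before.

\section{Preliminaries}\label{sec:prelim}

We fix notation in Section~\ref{subsec:notation}, describe the model and the data in Sections~\ref{subsec:mdp} and~\ref{subsec:data}, and define the classes of instances in Section~\ref{subsec:iv}.

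\subsection{Notation}\label{subsec:notation}
Vectors and matrices are in boldface. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[k]=\{1,\dots,k\}$. In upper bounds, $\lesssim$ hides constants that depend only on the numbers $\lambda,L$ of Assumption~\ref{as:design} and on a confidence parameter $\delta\in(0,1)$. Constants in lower bounds are universal.

\subsection{Confounded Markov Decision Processes}\label{subsec:mdp}
The state and action spaces have finite sizes $S$ and $A$, and $x=(s,a)$ denotes a state-action pair. The MDP has transition kernel $P$, reward function $R$ and discount factor $\gamma\in[0,1)$.

\begin{asmp}[Linear structure]\label{as:linear}
For a known map $\bphi$ into $\R^d$ and unknown $\bs\nu$ and $\bw$, we have $P(s'|x)=\bphi(x)^\top\bs\nu(s')$ and $R(x)=\bphi(x)^\top\bw$, with $\|\bphi(x)\|\le1$ and $\|\bw\|\le1$.
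\end{asmp}

\citet{lu2022} also require $\|\sum_s\bs\nu(s)\bphi(s,a)^\top\|\le1$ for every $a$. Our upper bounds do not need this, and our hard instances satisfy it whenever $S\ge2$.

\subsection{Data Generation and Policy Evaluation}\label{subsec:data}
We observe $n=2m$ i.i.d.\ tuples $(z_i,x_i,r_i,s_i')$. The instrument $z_i\sim p$ takes at most $Z$ values, and $x_i\sim\rho(\cdot|z_i)$. The reward is $r_i=R(x_i)+\epsilon_i$, where the confounder $\epsilon_i\in[-1,1]$ is not recorded. Given these variables, $s_i'\sim P(\cdot|x_i)$. Let $q$ be the marginal law of $x_i$. Values with $p(z)=0$ or $q(x)=0$ are omitted from sums.

Given a target policy $\pi^e$, the goal is to estimate
\[
 V_{\pi^e}(s)=\E_{\pi^e}\Big[\sum_{t\ge1}\gamma^{t-1}R(x^{(t)})\,\Big|\,s^{(1)}=s\Big].
\]
We write $\bphi_{\pi^e}(s)=\sum_a\pi^e(a|s)\bphi(s,a)$ and $\bphi_\rho(z)=\sum_x\rho(x|z)\bphi(x)$.

\subsection{Instrumental Variables}\label{subsec:iv}

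\begin{asmp}[Instrumental variable, \citealp{lu2022}]\label{as:iv}
\textnormal{(1)} $z_i\indep\epsilon_i\mid x_i$. \textnormal{(2)} $\E[\epsilon_i\mid z_i]=0$.
\end{asmp}

Define the \emph{confounding bias} $b(x)=\E[\epsilon_i\mid x_i=x]$ and the noise $\xi_i=\epsilon_i-b(x_i)$. The two conditions give
\begin{equation}\label{eq:two}
 \E[\xi_i\mid z_i,x_i]=0,\qquad \E[\xi_i^2\mid z_i,x_i]\le1,\qquad \E[b(x_i)\mid z_i]=0 .
\end{equation}
We add the following regularity conditions. They allow the instrument to be arbitrarily weak and $q$ to be arbitrarily uneven.

\begin{asmp}[Coverage and overlap]\label{as:design}
For constants $\lambda>0$ and $L\ge1$:
\textnormal{(1)} $\bs\Lambda:=\E[\bphi(x_i)\bphi(x_i)^\top]\succeq\lambda\bI$;
\textnormal{(2)} $\rho(x|z)\le Lq(x)$ for all $x,z$;
\textnormal{(3)} $p_0/L\le p\le Lp_0$ for a known distribution $p_0$.
\end{asmp}

Condition (3) covers randomized instruments with known probabilities, as well as unknown but roughly balanced ones. Condition (1) gives $d\le1/\lambda$. Also, the vector $\bs\iota=\sum_{s'}\bs\nu(s')$ satisfies
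\begin{equation}\label{eq:iota}
 \bphi(x)^\top\bs\iota=1\ \text{ for all }x,\qquad\text{and hence}\qquad\|\bs\iota\|^2\le1/\lambda .
\end{equation}

Fix $S,A,Z,\gamma,\lambda,L$. For $\sigma\in(0,1]$, $\chi\ge0$ and $\beta\in[0,1]$, let $\cls$ be the class of instances that satisfy Assumptions~\ref{as:linear}--\ref{as:design} and
\[
 \bs\Sigma:=\E[\bphi_\rho(z_i)\bphi_\rho(z_i)^\top]\succeq\sigma\bI,\qquad
 \sum_{z,x}p(z)q(x)\Big(\frac{\rho(x|z)}{q(x)}-1\Big)^2\le\chi^2,\qquad
 \|b\|_q\le\beta,
\]
where $\|f\|_q^2=\sum_xq(x)\|f(x)\|^2$. An instance includes $\bphi$, $\pi^e$ and $p_0$, which are given to the estimator.

The parameter $\sigma$ is the instrumental coverage of \citet{lu2022}. It measures how much the instrument moves the features, whereas $\chi$ measures how much it moves the whole distribution of $x$. If $d\ge2$, the class is empty unless $\chi^2\ge\sigma$. To see this, apply the Cauchy--Schwarz inequality to $\bs y^\top\bphi_\rho(z)$ for a unit vector $\bs y$ orthogonal to $\E\bphi(x_i)$.

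\begin{example}[Confounding through the raw state]
Let $z$ be a randomized encouragement, independent of $s$, and let the action depend on $(s,z)$. Suppose that $\epsilon$ has mean zero and that its law given $(z,s,a)$ depends only on $s$, in an arbitrary nonlinear way. Then Assumption~\ref{as:iv} holds. Our estimator need not be told which part of $(s,a)$ carries the confounding.
\end{example}

\begin{example}[Low compliance]\label{ex:compliance}
Take an instance with kernel $\rho_1$ and $\bs\Sigma\succeq\sigma_1\bI$, and replace $\rho_1$ by $\kappa\rho_1+(1-\kappa)q$. The instrument now acts with probability $\kappa$ only. The assumptions and $b$ are preserved, and we may take $\sigma=\kappa^2\sigma_1$ and $\chi^2=\kappa^2L$. Thus $\chi^2\asymp\sigma$ as $\kappa\to0$.
\end{example}

\section{Warm-up: Confounded Multi-armed Bandits}\label{sec:bandit}

When $\gamma=0$ we have $V_{\pi^e}(s)=\bphi_{\pi^e}(s)^\top\bw$, so it suffices to estimate $\bw$, treating each pair $x$ as an arm. This section does not use the next states, and its results on $\bw$ hold for every $S$ and $\gamma$.

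\subsection{A Back-projection Estimator}

Split the sample into halves $I_1$ and $I_2$. Write $\|f\|_m^2=\frac1m\sum_{i\in I_2}\|f(x_i)\|^2$, and let $m_x$ be the number of $i\in I_2$ with $x_i=x$.

\vspace{3mm}\noindent
\textbf{Stage one.} Fit an instrument on the first half:
\begin{equation}\label{eq:stage1}
 \hpsi(z)=\frac{1}{m\,p_0(z)}\sum_{i\in I_1:\,z_i=z}\bphi(x_i).
\end{equation}

\noindent
\textbf{Stage two.} Project it back onto the arms seen in the second half, and use the result as the instrument:
\[
 \tpsi(x)=\frac1{m_x}\sum_{i\in I_2:\,x_i=x}\hpsi(z_i),\qquad
 \hG=\frac1m\sum_{i\in I_2}\tpsi(x_i)\bphi(x_i)^\top,\qquad
 \wbp=\hG^{-1}\,\frac1m\sum_{i\in I_2}\tpsi(x_i)r_i .
\]
Set $\wbp=\bs0$ if $\hG$ is singular. For every function $f$ of the arm, $\sum_{i\in I_2}\tpsi(x_i)f(x_i)=\sum_{i\in I_2}\hpsi(z_i)f(x_i)$. Hence, when $\hG$ is invertible,
\begin{equation}\label{eq:decomp}
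 \hG(\wbp-\bw)=\underbrace{\frac1m\sum_{i\in I_2}\hpsi(z_i)\,b(x_i)}_{\bs U_1}+\underbrace{\frac1m\sum_{i\in I_2}\tpsi(x_i)\,\xi_i}_{\bs U_2}.
\end{equation}
Both terms are centered by \eqref{eq:two}. The first is the usual IV error with $b(x_i)$ in place of $\epsilon_i$, and it produces the product $\beta\Delta$. In the second, the instrument has passed through the weak channel between $z$ and $x$ once more. This shrinks its nonconstant part and offsets the large factor $\hG^{-1}$.

\vspace{3mm}\noindent
\textbf{Stage three.} Let $\alpha=\delta/4$, $K=\min\{SA,m\}$ and $\hGam=\sum_zp_0(z)\hpsi(z)\hpsi(z)^\top$. Let $\bar r(x)$ be the average reward of arm $x$ in $I_2$. Define
\[
 \widehat v=\frac{\|\hG^{-1}\tpsi\|_m}{\sqrt{m\alpha}},\qquad
 \widehat\Delta=L\sqrt{\frac{d}{m\alpha}}\;\big\|\hG^{-1}\hGam^{1/2}\big\|,\qquad
 \widehat\beta=\|\bar r-\bphi^\top\wbp\|_m+2\sqrt{\frac{K}{m\alpha}} .
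\]
Put $\widehat\varrho=2(\widehat v+\widehat\Delta\widehat\beta)$ if $\hG$ is invertible and $\widehat\Delta\le1/2$, and $\widehat\varrho=\infty$ otherwise. Let $\mathcal C$ be the closed ball with center $\wbp$ and radius $\widehat\varrho$. Finally, let $\wls$ be the minimum-norm least squares coefficient of $r_i$ on $\bphi(x_i)$, projected onto the unit ball. Our estimator is
\begin{equation}\label{eq:hw}
 \hw=\text{the Euclidean projection of $\wls$ onto $\mathcal C$}.
\end{equation}
It needs only $\bphi$, $p_0$, $L$ and $\delta$. After grouping the samples, it takes $\mathcal O(nd^2+d^3)$ operations.

\subsection{Theoretical Properties of the Back-projection Estimator}

\begin{thm}[Estimation and Inference: Confounded Bandit]\label{thm:bandit}
Let Assumptions~\ref{as:linear}--\ref{as:design} hold. There is $c_0=c_0(\lambda,L,\delta)\in(0,1]$ such that:
\begin{enumerate}
\item $\Prob(\bw\in\mathcal C)\ge1-\delta$.
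\item For every instance in $\cls$ with $\Delta\le c_0$, with probability at least $1-3\delta/2$ we have $\bw\in\mathcal C$ and $\widehat\varrho\lesssim n^{-1/2}+\Psi$.
\item For every instance in $\cls$, with probability at least $1-2\delta$,
\[
 \|\hw-\bw\|\lesssim n^{-1/2}+\min\{\beta,\Psi\}.
\]
\end{enumerate}
\end{thm}
\begin{proof}[Proof of Theorem \ref{thm:bandit}]
The proof is in Appendix~\ref{app:bandit}.
\end{proof}

Suppose, for example, that $\chi^2\lesssim\sigma$, that $SA$ and $Z$ are bounded, and that $n\sigma$ exceeds a large constant. If the data happen to be unconfounded, $\mathcal C$ has radius $\mathcal O(n^{-1/2})$, as a regression confidence set would. Yet $\mathcal C$ remains valid under arbitrary confounding.

\section{Confounded Markov Decision Processes}\label{sec:mdp}

For general $\gamma$, put $\bA=\sum_{s}\bs\nu(s)\bphi_{\pi^e}(s)^\top$. As in \citet{lu2022}, $V_{\pi^e}(s)=\bphi_{\pi^e}(s)^\top\bs\theta$ with $\bs\theta=(\bI-\gamma\bA)^{-1}\bw$. We verify this under our assumptions in Appendix~\ref{app:upper}.

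\subsection{A Back-projection Estimator for Confounded MDPs}

Since $\E[\bphi_{\pi^e}(s_i')^\top\mid x_i]=\bphi(x_i)^\top\bA$, the transitions need no instrument. Let $\hA$ be the minimum-norm least squares estimate in this regression. With $\hw$ from \eqref{eq:hw}, define
\[
 \widehat V_{\pi^e}(s)=\bphi_{\pi^e}(s)^\top(\bI-\gamma\hA)^{-1}\hw,
\]
truncated to $[-(1-\gamma)^{-1},(1-\gamma)^{-1}]$ and set to zero if the inverse does not exist.

\subsection{Non-asymptotic Analysis}

\begin{thm}[Estimation and Inference: Confounded MDP]\label{thm:upper}
Under Assumptions~\ref{as:linear}--\ref{as:design}, with probability at least $1-2\delta$,
\begin{equation}\label{eq:ci}
 \max_s\big|\widehat V_{\pi^e}(s)-V_{\pi^e}(s)\big|\le\frac{4\widehat\varrho}{\sqrt\lambda\,(1-\gamma)}+\frac{32}{\lambda^2(1-\gamma)^2\sqrt{n\delta}} .
\end{equation}
For every instance in $\cls$, with probability at least $1-3\delta$,
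\[
 \max_s\big|\widehat V_{\pi^e}(s)-V_{\pi^e}(s)\big|\lesssim\mathcal R_n=\frac{1}{(1-\gamma)^2\sqrt n}+\frac{\min\{\beta,\Psi\}}{1-\gamma}.
\]
\end{thm}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
The proof is in Appendix~\ref{app:upper}.
\end{proof}

Given $\lambda$ and $L$, the right side of \eqref{eq:ci} is computable, so it yields simultaneous confidence intervals for all states. Note also that the instrument affects only the term of $\mathcal R_n$ that is linear in the horizon.

\subsection{Minimax Analysis}

The next result shows that no term of $\mathcal R_n$ can be improved, even by an estimator that knows $(\sigma,\chi,\beta)$. Throughout this subsection we assume
\begin{equation}\label{eq:range}
 A\ge4,\qquad Z\ge2,\qquad L\ge2,\qquad\lambda\le1/8,\qquad 8\sigma\le\chi^2\le1 .
\end{equation}
The last condition is the natural range of $\chi^2$, up to constant factors at its endpoints, since the $\chi^2$-information lies between $\sigma$ and $L$ when $d\ge2$.

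\begin{thm}[Minimax Lower Bound]\label{thm:lower}
Assume \eqref{eq:range}. If $\gamma>1/2$, assume also $S\ge2$ and $n\ge(1-\gamma)^{-2}$. For a universal $c>0$ and every estimator $\widetilde V$, there are an instance in $\cls$ with $d=2$ and a state $s_0$ such that
\[
 \Prob\big(|\widetilde V(s_0)-V_{\pi^e}(s_0)|\ge c\,\mathcal R_n\big)\ge1/4 .
\]
\end{thm}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
The proof is in Appendix~\ref{app:lower}.
\end{proof}

Together with Theorem~\ref{thm:upper} for $\delta<1/12$, this identifies $\mathcal R_n$ as the minimax rate. Its two extreme regimes are as follows.

\begin{cor}[Product Law]\label{cor:product}
In the setting of Theorem~\ref{thm:lower}, the minimax rate is
\[
 \frac{1}{(1-\gamma)^2\sqrt n}+\frac1{1-\gamma}\cdot
 \begin{cases}
 \beta\cdot\min\{1,\Delta\} & \text{if }\chi^2=\mathcal O(\sigma)\text{ and }SA=\mathcal O(1+n\beta^2),\\
 \min\{\beta,\Delta\} & \text{if }SA\ge n .
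 \end{cases}
\]
\end{cor}
\begin{proof}[Proof of Corollary \ref{cor:product}]
In the first case $\mu=\mathcal O(\beta+n^{-1/2})$. If $\Delta\le1$, then $\beta\Delta\le\min\{\beta,\Psi\}=\mathcal O(n^{-1/2}+\beta\Delta)$. If $\Delta>1$, then $\min\{\beta,\Psi\}=\beta$. In the second case $\mu=1$, so $\Delta\le\Psi\le3\Delta$.
\end{proof}

Call an estimator \emph{feature-based} if it depends on the data only through $(z_i,\bphi(x_i),r_i,s_i')_{i\le n}$. The two-stage estimator of \citet{lu2022} is feature-based, because its first stage enters only through averages of $\bphi(x_i)$. So are least squares, jackknife IV, limited information maximum likelihood, and all data-driven combinations of them.

\begin{thm}[Feature-based Estimators]\label{thm:feature}
Assume \eqref{eq:range}. For a universal $c>0$ and every feature-based estimator $\widetilde V$, there are an instance in $\cls$ and a state $s_0$ such that
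\[
 \Prob\Big(|\widetilde V(s_0)-V_{\pi^e}(s_0)|\ge c\,\frac{\min\{\beta,\Delta\}}{1-\gamma}\Big)\ge1/4 .
\]
\end{thm}
\begin{proof}[Proof of Theorem \ref{thm:feature}]
The proof is in Appendix~\ref{app:feature}.
\end{proof}

Thus the features determine the rewards and transitions of a confounded linear MDP, but reducing the data to them can cost a polynomial factor. Table~\ref{tab} gives examples. In its last row the rate is set by the term $\sqrt{SAZ}/(n^{3/2}\sigma)$.

\begin{table}[h]
\centering
\begin{tabular}{cccccc}
\toprule
$\beta$ & $Z$ & $SA$ & $\Delta$ & feature-based lower bound & minimax rate\\
\midrule
$n^{-1/4}$ & $2$ & $\le n^{1/2}$ & $n^{-1/4}$ & $n^{-1/4}$ & $n^{-1/2}$\\
$n^{-1/4}$ & $2$ & $n^{3/4}$ & $n^{-1/4}$ & $n^{-1/4}$ & $n^{-3/8}$\\
$n^{-1/4}$ & $2$ & $\ge n$ & $n^{-1/4}$ & $n^{-1/4}$ & $n^{-1/4}$\\
$n^{-1/3}$ & $n^{3/4}$ & $n^{1/2}$ & $n^{-1/8}$ & $n^{-1/3}$ & $n^{-3/8}$\\
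\bottomrule
\end{tabular}
\caption{Orders of error for fixed $\gamma$, $\sigma=n^{-1/2}$ and $\chi^2=8\sigma$.}\label{tab}
\end{table}

\section{Conclusions}

We have determined the minimax rate of OPE in confounded linear MDPs whose instrument is independent of the confounder given the state and action. This condition can turn the minimum of the confounding bias and the IV error into their product. The gain requires the identities of the state-action pairs, and it fades as their number approaches the sample size.

The results have three limitations. First, the conditional independence is a substantive assumption. Without it, $\bs U_2$ in \eqref{eq:decomp} need not be centered, whereas the two-stage estimator remains consistent. Second, we treat $\lambda$, $L$ and $\delta$, and hence $d$, as constants, and we have not optimized the dependence on them. Third, overlap excludes instruments that contain a many-valued state. The optimal rates without overlap, and under approximate conditional independence, remain open.

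\newpage
\appendix

\section{Proofs for Section \ref{sec:bandit}: Confounded Multi-armed Bandits}\label{app:bandit}

Let $\mathcal F$ be the $\sigma$-algebra generated by the first half of the sample. Let $\mathcal D$ be generated by $\mathcal F$ and $(z_i,x_i)_{i\in I_2}$. Then $\hpsi$ and $\hGam$ are $\mathcal F$-measurable, and $\tpsi$ and $\hG$ are $\mathcal D$-measurable. Let $\bar\xi(x)$ be the average of $\xi_i$ over the $i\in I_2$ with $x_i=x$.

\subsection{Proof of Theorem \ref{thm:bandit}, Part 1}

We use four second-moment bounds.

\vspace{2mm}\noindent
\textbf{The term $\bs U_1$.} Given $\mathcal F$, its summands are i.i.d.\ and centered by \eqref{eq:two}. Overlap gives $\E[b(x_i)^2\mid z_i]\le L\|b\|_q^2$ and $p\le Lp_0$. With $\hGam^+$ denoting the pseudo-inverse,
\[
 \E\big[\bs U_1^\top\hGam^+\bs U_1\mid\mathcal F\big]\le\frac{L^2\|b\|_q^2}{m}\sum_zp_0(z)\hpsi(z)^\top\hGam^+\hpsi(z)\le\frac{L^2d\,\|b\|_q^2}{m}.
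\]
Since $\bs U_1$ lies in the range of $\hGam$, we have $\|\hG^{-1}\bs U_1\|\le\|\hG^{-1}\hGam^{1/2}\|\,(\bs U_1^\top\hGam^+\bs U_1)^{1/2}$ when $\hG$ is invertible.

\vspace{2mm}\noindent
\textbf{The noise terms.} Given $\mathcal D$, the $\xi_i$ with $i\in I_2$ are independent and centered, with variance at most one. At most $K$ arms appear in $I_2$. Therefore
\[
 \E\big[\|\hG^{-1}\bs U_2\|^2\mid\mathcal D\big]\le\frac{\|\hG^{-1}\tpsi\|_m^2}{m}\quad(\text{if $\hG$ is invertible}),\qquad
 \E\big[\|\bar\xi\|_m^2\mid\mathcal D\big]\le\frac Km .
\]

\noindent
\textbf{The norm of $b$.} Since $|b|\le1$, the variable $\|b\|_m^2$ has mean $\|b\|_q^2$ and variance at most $\|b\|_q^2/m$. So with probability at least $1-\alpha$ we have $\|b\|_q^2-\|b\|_m^2\le\|b\|_q/\sqrt{m\alpha}$, which implies $\|b\|_q\le\|b\|_m+1/\sqrt{m\alpha}$.

\vspace{2mm}\noindent
\textbf{Combining the bounds.} By Markov's inequality, there is an event $\Omega$ of probability at least $1-4\alpha=1-\delta$ on which
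\begin{equation}\label{eq:omega}
 \|\bar\xi\|_m\le\sqrt{\frac K{m\alpha}},\qquad \|b\|_q\le\|b\|_m+\frac1{\sqrt{m\alpha}},\qquad
 \|\wbp-\bw\|\le\widehat v+\widehat\Delta\|b\|_q .
\end{equation}
The last inequality uses \eqref{eq:decomp} and is asserted only when $\hG$ is invertible. On the arms seen in $I_2$,
\begin{equation}\label{eq:resid}
 \bar r-\bphi^\top\wbp=b+\bar\xi-\bphi^\top(\wbp-\bw).
\end{equation}
Hence $\|b\|_q\le\widehat\beta+\|\wbp-\bw\|$ on $\Omega$. If $\widehat\varrho<\infty$, then $\widehat\Delta\le1/2$, and substituting into \eqref{eq:omega} gives $\|\wbp-\bw\|\le2(\widehat v+\widehat\Delta\widehat\beta)$. If $\widehat\varrho=\infty$, then $\mathcal C=\R^d$. In both cases $\bw\in\mathcal C$ on $\Omega$. \qed

\subsection{Proof of Theorem \ref{thm:bandit}, Part 2}

Since $\Delta\le c_0\le1$, we have $n\sigma\ge1$. Define
\begin{equation}\label{eq:defs}
 \bs\psi(z)=\E\hpsi(z)=\frac{p(z)}{p_0(z)}\bphi_\rho(z),\quad \bs e=\hpsi-\bs\psi,\quad
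 \bs G=\sum_zp_0(z)\bs\psi(z)\bs\psi(z)^\top,\quad\bW=\bs G^{-1/2}.
\end{equation}
Then $\bs G\succeq\bs\Sigma/L$, so $\|\bW\|^2\le L/\sigma$. Also $\sum_zp_0(z)\|\bW\bs\psi(z)\|^2=d$. Put
\[
 T=\sum_zp_0(z)\|\bW\hpsi(z)\|^2=\|\bW\hGam^{1/2}\|_F^2 .
\]
Lemma~\ref{lem:first} gives
\begin{equation}\label{eq:T}
 \E T\le d+\frac{L^2Z}{m\sigma}\lesssim n\sigma\Delta^2 .
\end{equation}

\noindent
\textbf{Bound on $\hG$.} Let $\hpsi'=\bs\psi+\bs e'$ be the statistic \eqref{eq:stage1} computed from $I_2$. Then
\[
 \hG=\frac1m\sum_{i\in I_2}\hpsi(z_i)\bphi(x_i)^\top=\sum_zp_0(z)\hpsi(z)\hpsi'(z)^\top,
\]
and so
\[
 \bW(\hG-\bs G)\bW=\sum_zp_0(z)\,\bW\bs e(z)\big(\bW\bs\psi(z)\big)^\top+\sum_zp_0(z)\,\bW\hpsi(z)\big(\bW\bs e'(z)\big)^\top .
\]
Apply Lemma~\ref{lem:first} to the transpose of the first sum, and to the second sum conditionally on $\mathcal F$. This gives
\begin{equation}\label{eq:G}
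 \E\|\bW\hG\bW-\bI\|_F^2\le\frac{2L^2}{m\sigma}(d+\E T)\lesssim\Delta^2 .
\end{equation}

\noindent
\textbf{Bound on the back-projected instrument.} Let $\bs c=\sum_zp(z)\hpsi(z)$, $Q=\|\bW(\tpsi-\bs c)\|_m^2$ and $k(z,x)=\rho(x|z)/q(x)-1$. Condition on $\mathcal F$ and $(x_i)_{i\in I_2}$. The $z_i$ with $i\in I_2$ are then independent, and $z_i=z$ has probability $p(z)(1+k(z,x_i))\le L^2p_0(z)$. Thus, for an observed arm $x$, the vector $\bW(\tpsi(x)-\bs c)$ has conditional mean
\[
 \bs F(x)=\sum_zp(z)k(z,x)\bW\hpsi(z),
\]
and its conditional covariance has trace at most $L^2T/m_x$. Summing over the observed arms with weights $m_x/m$ and averaging over $(x_i)_{i\in I_2}$ yields
\[
 \E[Q\mid\mathcal F]\le\|\bs F\|_q^2+L^2TK/m .
\]
Fix $x$ and put $f(z)=p(z)k(z,x)/p_0(z)$, so that $\bs F(x)=\sum_zp_0(z)f(z)\bW(\bs\psi(z)+\bs e(z))$. Use the Cauchy--Schwarz inequality for the mean and Lemma~\ref{lem:first} for the centered part:
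\[
 \E\|\bs F(x)\|^2\le\Big(d+\frac{L^2}{m\sigma}\Big)\sum_zp_0(z)f(z)^2\le L\Big(d+\frac{L^2}{m\sigma}\Big)\sum_zp(z)k(z,x)^2 .
\]
Averaging over $x\sim q$ gives $\E\|\bs F\|_q^2\lesssim\chi^2$. Since $K/m\le2\mu^2$, we obtain from \eqref{eq:T} that
\begin{equation}\label{eq:Q}
 \E Q\lesssim\chi^2+n\sigma\mu^2\Delta^2 .
\end{equation}

\noindent
\textbf{Combining the bounds.} With probability at least $1-\delta/2$, each of $T$, $\|\bW\hG\bW-\bI\|_F^2$, $Q$ and $\|b\|_m^2$ is at most $8/\delta$ times its mean. Work on the intersection of this event with $\Omega$. If $c_0$ is small enough, \eqref{eq:G} gives $\|\bW\hG\bW-\bI\|\le1/2$. Then $\hG$ is invertible and, for every $\bs y$,
\begin{equation}\label{eq:inv}
 \|\hG^{-1}\bs y\|=\|\bW(\bW\hG\bW)^{-1}\bW\bs y\|\le2\sqrt{L/\sigma}\,\|\bW\bs y\| .
\end{equation}
It follows that $\widehat\Delta^2\lesssim T/(n\sigma)\lesssim\Delta^2$. Decreasing $c_0$ if necessary, we get $\widehat\Delta\le1/2$.

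By \eqref{eq:iota}, the sample mean of $\tpsi(x_i)$ over $I_2$ is $\hG\bs\iota$. A sample mean minimizes the mean squared deviation, so \eqref{eq:inv} gives
\[
 \|\hG^{-1}\tpsi\|_m^2=\|\bs\iota\|^2+\|\hG^{-1}(\tpsi-\hG\bs\iota)\|_m^2\le\frac1\lambda+\frac{4L}{\sigma}\|\bW(\tpsi-\hG\bs\iota)\|_m^2\le\frac1\lambda+\frac{4L}\sigma Q .
\]
By \eqref{eq:Q}, therefore, $\widehat v\lesssim n^{-1/2}+\chi/\sqrt{n\sigma}+\mu\Delta$. Finally, \eqref{eq:omega} and \eqref{eq:resid} give $\widehat\beta\lesssim\beta+\mu+\widehat v$. Hence
\[
 \widehat\varrho\lesssim\widehat v+(\beta+\mu)\Delta\lesssim n^{-1/2}+\Psi .
\]
This proves Part 2. \qed

\subsection{Proof of Theorem \ref{thm:bandit}, Part 3}

We have $\|\E[\bphi(x_i)\epsilon_i]\|=\|\E[\bphi(x_i)b(x_i)]\|\le\beta$. By Lemma~\ref{lem:ols}, $\|\wls-\bw\|\lesssim\beta+n^{-1/2}$ with probability at least $1-\delta/2$. When $n$ is too small for that lemma, the same bound follows from $\|\wls-\bw\|\le2$. If $\bw\in\mathcal C$, convexity of $\mathcal C$ gives
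\[
 \|\hw-\bw\|\le\min\{\|\wls-\bw\|,\,2\widehat\varrho\}.
\]
For $\Delta\le c_0$, the claim now follows from Part 2. For $\Delta>c_0$, we have $\Psi\ge c_0\beta$, so the bound on $\wls$ and Part 1 suffice. \qed

\section{Proofs for Section \ref{sec:mdp}: Confounded Markov Decision Processes}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

By induction on $k$, $\bphi(x)^\top\bA^k\bs y=\E_{\pi^e}[\bphi(x^{(k+1)})^\top\bs y\mid x^{(1)}=x]$, and this is at most $\|\bs y\|$ in absolute value. Squaring and averaging over $x\sim q$ gives $\|\bA^k\|\le\lambda^{-1/2}$. Put $H=\lambda^{-1/2}/(1-\gamma)$. Summing the Neumann series, we obtain
\[
 \|(\bI-\gamma\bA)^{-1}\|\le H,\qquad\|\bs\theta\|\le H,\qquad V_{\pi^e}(s)=\bphi_{\pi^e}(s)^\top\bs\theta .
\]
Let $\varepsilon_n=8/(\lambda\sqrt{n\delta})$, and suppose first that $H\varepsilon_n\le1/2$. Then Lemma~\ref{lem:ols} applies, and $\|\hA-\bA\|\le\varepsilon_n$ with probability at least $1-\delta/2$. On this event $\|(\bI-\gamma\hA)^{-1}\|\le2H$, and
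\[
 (\bI-\gamma\hA)^{-1}\hw-\bs\theta=(\bI-\gamma\hA)^{-1}\big(\hw-\bw+\gamma(\hA-\bA)\bs\theta\big).
\]
Truncation does not increase the error, so
\[
 \max_s|\widehat V_{\pi^e}(s)-V_{\pi^e}(s)|\le2H\|\hw-\bw\|+4H^2\varepsilon_n .
\]
If $H\varepsilon_n>1/2$, this inequality holds surely, because its left side is at most $2H$. Part 1 of Theorem~\ref{thm:bandit} gives $\|\hw-\bw\|\le2\widehat\varrho$ with probability at least $1-\delta$, which proves \eqref{eq:ci}. Part 3 proves the second claim. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use four families of instances. Let $\kappa=\sqrt{2\sigma}$, so that $2\kappa\le\chi\le1$. Let $J=\lfloor Z/2\rfloor\asymp Z$ and $M=S\lfloor A/4\rfloor\asymp SA$. In every family, the instrument $z=(j,v)$ is uniform on $[J]\times\{\pm1\}$ and $p_0=p$. Each pair $x$ has a label $t\in[-1,1]$, and $\bphi(x)=(1,t)^\top/\sqrt2$. We will always have $\E[t\mid z]=\pm\kappa v$, with a sign depending only on $j$. Hence $\bs\Sigma=\diag(1/2,\sigma)\succeq\sigma\bI$.

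The first three families share the following structure. In each state, form $\lfloor A/4\rfloor$ blocks of four actions, and label the actions of each block by $(t,u)\in\{\pm1\}^2$. The pairs in these blocks are written $x=(y,t,u)$, where $y\in[M]$ indexes the block. The remaining actions also have labels $t=\pm1$ but never occur in the data. Since $\E t=0$, we have $\bs\Lambda=\bI/2$.

The target policy always picks an action with $t=1$. The next state does not depend on $x$. If $S\ge2$, we take it uniform on two fixed states, and we give each action opposite labels $t$ in these two states. Then $\sum_s\bs\nu(s)\bphi(s,a)^\top=\diag(1,0)$.

The reward is $r=\omega/2$, where the law of $\omega\in\{\pm1\}$ given $(z,x)$ depends only on $x$. This ensures Assumption~\ref{as:iv}(1). The reward function is $R=\tau Dt$ or $R=\tau D$, for a sign $\tau$ and a number $D\in[0,1/2]$. Thus $\|\bw\|\le1$, $|\epsilon|\le1$ and $V_{\pi^e}\equiv\tau D/(1-\gamma)$. We put a prior on each family and use Lemma~\ref{lem:perc} to show that every guess of $\tau$ errs with probability at least $1/4$. It follows that every estimator has error at least $D/(1-\gamma)$, with probability at least $1/4$, on some member of the family.

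\vspace{3mm}\noindent
\textbf{Family I: the term $(\beta+\mu)\Delta$.} Assume $n\beta^2\ge1$. For $\eta\in(0,\kappa]$ and independent uniform signs $(g_j)_{j\in[J]}$, $(h_y)_{y\in[M]}$ and $\tau$, define
\begin{equation}\label{eq:fam1}
 \rho(y,t,u\,|\,j,v)=\frac{1+vg_j(\kappa t+\eta h_yu)}{4M},\qquad
 \E[\omega\mid x]=\tau\beta h_yu,\qquad R(x)=\tau Dt,\qquad D=\frac{\beta\eta}{2\kappa}.
\end{equation}
Here $q$ is uniform, $0\le\rho\le2q$, $\E[t\mid z]=\kappa vg_j$, and the $\chi^2$-information is $\kappa^2+\eta^2\le\chi^2$. The bias is $b(x)=\tau(\beta h_yu/2-Dt)$. So $|b|\le\beta$ and
\[
 \E[b(x)\mid z]=\tau vg_j(\beta\eta/2-D\kappa)=0 .
\]
Every choice of signs therefore gives an instance in $\cls$.

\emph{Graph representation.} Take the vertices $o$, $j\in[J]$, $y\in[M]$ and $\star$, with spins $1$, $g_j$, $h_y$ and $\tau$ respectively. A sample from \eqref{eq:fam1} can be generated as follows. Draw $(j,v,y)$ uniformly and toss a fair coin. In each step below, $\zeta$ is a fresh independent sign.
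\begin{enumerate}
\item On heads, set $t=vg_j\zeta$ with $\E\zeta=2\kappa$, and draw $u$ uniformly. Then $vt$ is an observation on an edge $\{o,j\}$.
\item On tails, set $u=vg_jh_y\zeta$ with $\E\zeta=2\eta$, and draw $t$ uniformly. Then $vu$ is an observation on an edge $\{j,y\}$.
\item In both cases, set $\omega=uh_y\tau\zeta$ with $\E\zeta=\beta$. Then $u\omega$ is an observation on an edge $\{y,\star\}$.
\end{enumerate}
The data are a function of the edge observations and of variables independent of the spins and the $\zeta$'s. So Lemma~\ref{lem:perc} applies. In the associated percolation, a sample gives an open edge of type 1 with probability $2\kappa^2$ and an open edge of type 2 with probability $2\eta^2$, but never both. Independently, it gives an open edge of type 3 with probability $\beta^2$. These events are independent of $(j,y)$.

\emph{Counting paths.} Put
\[
 \ell_1=\frac{2n\kappa^2}{J},\qquad\ell_2=2n\eta^2,\qquad\ell_3=\beta^2\Big(1+\frac nM\Big).
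\]
A simple open path from $o$ to $\star$ has the form $o,j_1,y_1,\dots,j_k,y_k,\star$ with $k\ge1$. It contains an open edge of type 2, and the expected number of these is $\ell_2$. It contains adjacent open edges of types 1 and 2. They come from different samples, so the expected number of such pairs is at most $\ell_1\ell_2$. It also contains adjacent open edges of types 2 and 3. The expected number of such pairs is $\ell_2\beta^2$ from a single sample, plus at most $\ell_2\beta^2n/M$ from different samples. Hence
\begin{equation}\label{eq:short}
 \Prob(o\leftrightarrow\star)\le\ell_2\min\{1,\ell_1,\ell_3\}.
\end{equation}

Next we count whole paths. There are at most $(JM)^k$ vertex sequences of the above form. The edge of type 1 and the $2k-1$ edges of type 2 must come from $2k$ distinct samples. Summing over these samples contributes at most $\ell_1(\ell_2/(JM))^{2k-1}$. Given them, the final edge $\{y_k,\star\}$ is supplied by the sample of the edge $\{j_k,y_k\}$ with probability $\beta^2$. It is supplied by any other given sample with probability at most $\beta^2/M$; the other type 2 samples on the path cannot supply it, since they have $y\ne y_k$. The final edge thus contributes at most $\ell_3$, and
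\begin{equation}\label{eq:long}
 \Prob(o\leftrightarrow\star)\le\ell_1\ell_2\ell_3\sum_{k\ge1}\Big(\frac{\ell_2^2}{JM}\Big)^{k-1}.
\end{equation}

\emph{Choice of $\eta$.} Write $\bar\ell_i=\min\{\ell_i,1\}$ and take
\[
 \eta^2=\min\Big\{\kappa^2,\ \frac1{32n\bar\ell_1\bar\ell_3}\Big\},\qquad\text{so that}\qquad\bar\ell_1\ell_2\bar\ell_3\le\frac1{16}.
\]
If $\ell_1\ge1$ or $\ell_3\ge1$, then \eqref{eq:short} gives $\Prob(o\leftrightarrow\star)\le1/16$. Otherwise
\[
 \ell_2^2\le2n\kappa^2\cdot\frac1{16\ell_1\ell_3}=\frac{J}{16\ell_3}\le\frac{JM}{16n\beta^2}\le\frac{JM}{16},
\]
and \eqref{eq:long} gives $\Prob(o\leftrightarrow\star)\le1/15$. In both cases the hypothesis of Lemma~\ref{lem:perc} holds. Finally,
\begin{equation}\label{eq:match}
 \frac1{n\kappa^2\bar\ell_1}=\max\Big\{\frac1{2n\sigma},\frac{J}{8n^2\sigma^2}\Big\}\asymp\Delta^2,\qquad
 \frac{\beta^2}{\bar\ell_3}=\max\Big\{\beta^2,\frac M{M+n}\Big\}\asymp(\beta+\mu)^2 .
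\end{equation}
Therefore $D\asymp\min\{\beta,(\beta+\mu)\Delta\}$.

\vspace{3mm}\noindent
\textbf{Family II: the term $\chi/\sqrt{n\sigma}$.} Let $D=\min\{\beta/2,\ \chi/(6\kappa\sqrt n)\}$, let $\tau$ be a uniform sign, and define
\[
 \rho(y,t,u\,|\,j,v)=\frac{(1+\chi uv)(1+\kappa tu/\chi)}{4M},\qquad
 \E[\omega\mid x]=\frac{2\tau D\kappa}{\chi}\,u,\qquad R(x)=\tau Dt .
\]
Then $\rho/q=1+\chi uv\le2$, and the $\chi^2$-information equals $\chi^2$. Also $\E[u\mid z]=\chi v$ and $\E[t\mid z]=\kappa v$. The bias $b(x)=\tau D(\kappa u/\chi-t)$ satisfies $|b|\le\beta$ and $\E[b(x)\mid z]=0$. So both instances lie in $\cls$. The law of $(z,x)$ does not involve $\tau$, and each $u_i\omega_i$ is an observation on an edge $\{o,\star\}$. Hence $\Prob(o\leftrightarrow\star)\le n(2D\kappa/\chi)^2\le1/9$, and Lemma~\ref{lem:perc} applies.

\vspace{3mm}\noindent
\textbf{Family III: the term $n^{-1/2}$.} Keep the kernel $\rho$ of Family II. Let $D=1/(6\sqrt n)$, $R\equiv\tau D$ and $\E[\omega\mid x]=2\tau D$. Then $b=0$, each $\omega_i$ is an observation on an edge $\{o,\star\}$, and $\Prob(o\leftrightarrow\star)\le4nD^2=1/9$.

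\vspace{2mm}
Choosing the best of Families I--III gives a lower bound of order $(n^{-1/2}+\min\{\beta,\Psi\})/(1-\gamma)$. When $n\beta^2<1$, Family III alone gives this order. This proves the theorem for $\gamma\le1/2$.

\vspace{3mm}\noindent
\textbf{Family IV: the horizon term.} Let $\gamma>1/2$, $S\ge2$ and $n^{-1/2}\le1-\gamma$. Name two of the states $s=\pm1$. In these states, set $t=s$ for one action $a_0$ and $t=s/2$ for all other actions. In the remaining states set $t=0$. The target policy always plays $a_0$. For $\vartheta\in\{1,1-n^{-1/2}\}$, let
\[
 P(s'|x)=\frac{1+\vartheta ts'}{2}\quad(s'=\pm1),\qquad R(x)=\frac t2,\qquad\epsilon=0 .
\]
In the data, the action is a fixed $a_1\ne a_0$, and the state is $s=\pm1$ with probability $(1+2\kappa vs)/2$. Then $\E[t\mid z]=\kappa v$, $\bs\Lambda=\diag(1/2,1/8)$, $\rho\le2q$, and the $\chi^2$-information is $4\kappa^2\le\chi^2$. So both instances lie in $\cls$. Moreover, $\sum_s\bs\nu(s)\bphi(s,a)^\top$ equals $\diag(1,\vartheta)$ or $\diag(1,\vartheta/2)$.

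We have $V_{\pi^e}(+1)=1/(2(1-\gamma\vartheta))$, so the two values differ by
\[
 \frac{\gamma n^{-1/2}}{2(1-\gamma)(1-\gamma+\gamma n^{-1/2})}\ge\frac1{8(1-\gamma)^2\sqrt n}.
\]
The two data laws differ only in the probability that $s'=s$, which is $3/4$ or $3/4-1/(4\sqrt n)$. Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence gives at most $1/(3n)$ per sample. By Pinsker's inequality, the total variation distance between the laws of the full sample is at most $1/\sqrt6<1/2$. Every test therefore has average error at least $1/4$. Hence every estimator misses one of the two values by at least half their difference with probability at least $1/4$. Taking the best of the four families completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:feature}}\label{app:feature}

We may assume $\beta>0$. Use the instances \eqref{eq:fam1}, which lie in $\cls$ for every $\eta\in(0,\kappa]$. A feature-based estimator sees only $(z_i,t_i,\omega_i)$ and next states that are independent of everything else. Summing over $y$ and $u$ gives
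\[
 \Prob(t,\omega\mid j,v)=\frac{1+vg_j(\kappa t+\tau\beta\eta\,\omega)}{4}.
\]
Represent this law with a fair coin, as before. On heads, $vt$ is an observation on $\{o,j\}$ with $\E\zeta=2\kappa$, and $\omega$ is uniform. On tails, $v\omega$ is an observation on $\{j,\star\}$ with $\E\zeta=2\beta\eta$, and $t$ is uniform. An open path needs an edge of the second kind and an adjacent edge of the first kind from another sample. So $\Prob(o\leftrightarrow\star)\le2n\beta^2\eta^2\bar\ell_1$.

Take $\eta^2=\min\{\kappa^2,1/(32n\beta^2\bar\ell_1)\}$. Then $\Prob(o\leftrightarrow\star)\le1/16$, and Lemma~\ref{lem:perc} applies. By \eqref{eq:match}, $D=\beta\eta/(2\kappa)\asymp\min\{\beta,\Delta\}$. \qed

\section{Auxiliary Lemmas}

\begin{lem}[First-stage Fluctuations]\label{lem:first}
In the notation \eqref{eq:defs}, every deterministic scalar or vector function $f$ of $z$ satisfies
\[
 \E\Big\|\sum_zp_0(z)f(z)\big(\bW\bs e(z)\big)^\top\Big\|_F^2\le\frac{L^2}{m\sigma}\sum_zp_0(z)\|f(z)\|^2 .
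\]
Moreover, $\E\sum_zp_0(z)\|\bW\bs e(z)\|^2\le L^2Z/(m\sigma)$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:first}]
The matrix on the left is the centered version of $\frac1m\sum_{i\in I_1}f(z_i)(\bW\bphi(x_i))^\top$. Its second moment is at most $m^{-1}\|\bW\|^2\sum_zp(z)\|f(z)\|^2$. Now use $\|\bW\|^2\le L/\sigma$ and $p\le Lp_0$. For the second claim, take $f=\mathbf 1\{\cdot=z\}/\sqrt{p_0(z)}$ and sum over $z$.
\end{proof}

\begin{lem}[Least Squares]\label{lem:ols}
Let $\bs y_i=\bs\Theta^\top\bphi(x_i)+\bs\varepsilon_i$, where the pairs $(x_i,\bs\varepsilon_i)$ are i.i.d.\ and $\|\bs\varepsilon_i\|\le2$. If $\bs\Lambda\succeq\lambda\bI$ and $n\ge16/(\lambda^2\delta)$, then with probability at least $1-\delta/2$ the least squares estimate satisfies
\[
 \|\widehat{\bs\Theta}-\bs\Theta\|_F\le\frac2\lambda\Big(\big\|\E[\bphi(x_i)\bs\varepsilon_i^\top]\big\|_F+\frac4{\sqrt{n\delta}}\Big).
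\]
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:ols}]
The empirical second-moment matrix satisfies $\E\|\widehat{\bs\Lambda}-\bs\Lambda\|_F^2\le1/n$. So $\widehat{\bs\Lambda}\succeq\lambda\bI/2$ except with probability at most $4/(n\lambda^2)\le\delta/4$. By Chebyshev's inequality, $\frac1n\sum_i\bphi(x_i)\bs\varepsilon_i^\top$ is within $4/\sqrt{n\delta}$ of its mean in Frobenius norm, except with probability at most $\delta/4$. The error $\widehat{\bs\Theta}-\bs\Theta$ is $\widehat{\bs\Lambda}^{-1}$ times this average.
\end{proof}

The last lemma is the information-percolation bound of \citet{polyanskiy2020}; see also \citet{abbe2020}. We include the argument for the version that we use.

\begin{lem}[Information Percolation]\label{lem:perc}
Consider a finite vertex set containing $o$ and $\star$. The vertex $o$ has spin $1$, and the other vertices have independent uniform spins in $\{\pm1\}$. Let $\tau$ be the spin of $\star$. Independently of the spins, draw a finite multigraph with weights $\theta_e\in[0,1]$, together with arbitrary auxiliary variables. For each edge $e$, let $B_e$ be the product of the spins at its ends, and let $Y_e=B_e\zeta_e$. Given everything else, the $\zeta_e$ are independent signs with means $\theta_e$.

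Open each edge independently with probability $\theta_e^2$, and write $o\leftrightarrow\star$ if an open path joins $o$ to $\star$. If $\Prob(o\leftrightarrow\star)\le1/8$, then every guess of $\tau$ based on the weighted graph, the auxiliary variables and $(Y_e)$ errs with probability at least $1/4$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:perc}]
Condition on the weighted graph and the auxiliary variables. We use the strong data-processing inequality for the binary symmetric channel \citep{ahlswede1976}: if $B$ is a sign and $\zeta$ is a sign with mean $\theta$, independent of $(U,B)$, then $I(U;B\zeta)\le\theta^2I(U;B)$.

Let $Y_e'$ equal $B_e$ if $e$ is open, and an erasure symbol otherwise. If $O$ denotes the observations on the other edges, of either kind, then
\[
 I(\tau;Y_e\mid O)\le\theta_e^2\,I(\tau;B_e\mid O)=I(\tau;Y_e'\mid O).
\]
Replacing the observations one at a time and using the chain rule gives $I(\tau;(Y_e))\le I(\tau;(Y_e'))$. If the open cluster of $\star$ does not contain $o$, flipping all spins in that cluster preserves the prior and $(Y_e')$ but reverses $\tau$. In that case $\tau$ is uniform given $(Y_e')$.

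Averaging over the graph, the observations carry at most $\Prob(o\leftrightarrow\star)\le1/8$ bits of information about $\tau$. By Fano's inequality, the error probability of any guess has binary entropy at least $7/8$. The binary entropy of $1/4$ is less than $0.82$, so the error probability exceeds $1/4$.
\end{proof}

\end{document}
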